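# A Near-Linear Sample Threshold for Exact MDL Learning of Bounded-Degree Bayesian Networks with Positive Influences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether correct qualitative knowledge from an expert can make exact score-based learning of Bayesian networks tractable. We consider discrete networks in which every table entry, and every influence of a parent on its child, is at least a fixed $\gamma>0$. Each node may also have a list of permitted parent sets. The data are sampled from a network on $n$ variables that obeys these constraints and has a bounded number of children per node. First, we show that from $O(n\log n)$ records onwards, a randomized polynomial-time algorithm returns, with high probability, a global maximizer of the constrained MDL or AIC score. It needs no ordering, no faithfulness, and no bound on depth or treewidth. Secondly, we show that the exponent of the sample size is optimal for MDL: with $n^\alpha$ records, for any fixed $0<\alpha<1$, no such algorithm exists unless NP ⊆ BPP. Hardness holds for every $\alpha>0$ if influences may vanish or have arbitrary signs. The hardness results make use of the lists of permitted parent sets.

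## 1. Introduction

A Bayesian network (BN) describes a joint distribution through a directed acyclic graph (DAG) and one conditional probability table per variable. The graph is commonly learned by maximizing a decomposable score, such as the *minimum description length* (MDL) score or the *Akaike Information Criterion* (AIC). Dynamic programming does this in exponential time (Koivisto & Sood, 2004; Silander & Myllymäki, 2006). De Campos, Zeng and Ji (2009) proposed to maximize the score exactly under parameter and structural constraints supplied by an expert, with the qualitative influences of Wellman (1990) as the leading example. Their branch-and-bound procedure ran faster when given correct constraints, but its worst-case bound remained exponential. We study whether such constraints change the complexity of the problem.

More data alone does not remove the difficulty. Structure learning is NP-hard in the large-sample limit (Chickering et al., 2004), even when a network with few parameters is promised to exist (Bhattacharyya et al., 2024). About $n\log n$ records suffice to learn the distribution of a network with bounded parent sets, but by an exponential search (Brustle et al., 2020). Efficient methods rely on a restricted graph (Chow & Liu, 1968; Narasimhan & Bilmes, 2004), on faithfulness (Spirtes et al., 2000), or on conditions that make the DAG identifiable (Gao & Aragam, 2021).

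Qualitative influences have mostly served to estimate the parameters of a given graph (Altendorf et al., 2005; Feelders & van der Gaag, 2006). Closest to our work, Lodhia et al. (2023) find an ordering of Gaussian variables in which all regression coefficients are non-negative, when one exists. Many orderings may qualify, and their procedure does not optimize a score among them. Rey et al. (2026) use non-negative weights to improve continuous optimization for linear models.

In the first part of this paper, we assume that all table entries and influences are at least a fixed margin, and that the data come from a network that satisfies the constraints and has a bounded number of children per node. We prove that the exact constrained optimum of MDL or AIC is then found in polynomial time, with high probability, once there are $Cn\log n$ records (Theorem 2).

The obstacle is the following. Positive influences propagate along directed paths (Wellman, 1990; VanderWeele & Robins, 2010), so a variable is dependent on each of its descendants given its parents. However, this dependence can decay exponentially with distance, and detecting it can take exponentially many records. We prove that descendant sets are nevertheless rigid: they cannot change under a perturbation of the distribution of small *constant* size, whatever the depth of the network (Theorem 1). This lets us assemble the optimum from polynomially many pieces, each checked by a linear program.

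In the second part, we show that the same MDL problem is hard with $n^\alpha$ records for any fixed $0<\alpha<1$ (Theorem 3). It is hard for every $\alpha>0$ without the margin on influences, or with mixed signs (Theorem 4). These reductions use structural constraints on single nodes, which Theorem 2 also allows.

## 2. Bayesian networks

Let $V$ be a set of $n\ge2$ nodes. The variable $X_v$ takes values in $\{0,\dots,r_v-1\}$, with $r_v\ge 2$. A *network* consists of a DAG $\mathcal G$ with parent sets $P_v$ and tables $\theta_v(x_v|x_{P_v})$. Its distribution is $q(x)=\prod_v\theta_v(x_v|x_{P_v})$. Given complete records $x^1,\dots,x^N$, its score is

$$L(q)-W\,t(\mathcal G),\qquad L(q)=\sum_{i=1}^N\log q(x^i),\qquad t(\mathcal G)=\sum_v(r_v-1)\prod_{u\in P_v}r_u,$$

where $W=\frac12\log N$ for MDL and $W=1$ for AIC. Logarithms are natural. The score is a sum of local terms, one for each *family* $(v,P_v)$.

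We write $\|p-q\|$ for total variation distance, and use the standard inequality

$$\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2\le 1-\|p-q\|^2. \tag{1}$$

Configurations are ordered coordinatewise. The concentration inequalities that we name can be found in (Boucheron et al., 2013).

## 3. Constraints

### 3.1. Parameter constraints

Fix $0<\gamma\le 1/2$, and write $\theta(\ge a|x_P)=\sum_{a'\ge a}\theta(a'|x_P)$. A table is *$\gamma$-positive* if:

- **(P1)** every entry is at least $\gamma$;
- **(P2)** raising one parent by one state, with the others fixed, raises $\theta(\ge a|x_P)$ by at least $\gamma$, for every $1\le a\le r_v-1$.

These constraints are linear. They imply $r_v\le1/\gamma$ and $|P|\le k:=\lfloor 1/\gamma\rfloor$. Condition (P2) is a positive qualitative influence with a margin. Unlike in (de Campos et al., 2009), it forces no arc to be present, and applies to whichever parents are chosen. Signs of the form $\sigma_u\sigma_v$, with $\sigma\in\{\pm1\}^V$, reduce to this case by reversing the states of some variables.

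The constraints imply neither faithfulness nor identifiability. For example, take four binary variables on the cycle $1,2,3,4$, with probability proportional to $2^j$, where $j$ is the number of edges whose ends agree. This distribution has a $\frac15$-positive network with $P_1=\emptyset$, $P_3=\{1\}$ and $P_2=P_4=\{1,3\}$. The adjacent variables $X_1,X_3$ are independent given $X_2,X_4$. Rotating the labels gives another such network with a different skeleton.

### 3.2. Structural constraints

Each node may have a list of permitted parent sets. This covers all Boolean combinations of arc and indegree rules that concern the parents of one node. A network is *feasible* if its parent sets are permitted and its tables are $\gamma$-positive.

Following de Campos et al. (2009), we build a *cache*. For each permitted family that admits a $\gamma$-positive table, it stores a best such table and its local score. There are $M\le n^{k+1}$ entries, each obtained from a convex program of constant dimension. We treat the stored scores as numbers that can be added and compared exactly. If the programs are solved only to additive accuracy at most one, our proofs give the exact maximizer of the stored scores.

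### 3.3. Consequences of the constraints

Until the end of Section 4, the records are independent samples from the distribution $p$ of a feasible network in which each node has at most $d$ children. Constants in $O(\cdot)$, and positive constants called $c$, depend only on $\gamma$ and $d$. Put

$$\beta=\gamma^{d+1},\qquad \Delta=\lceil 2\gamma^{-2}\log(2/\beta)\rceil,\qquad \tau=\sqrt{n\log N/N}.$$

We assume $N\ge Cn\log n$. By taking $C$ large, we have $N\ge n$ and can make $\tau$ smaller than any required constant.

The conditional distribution of one variable given all the others involves at most $d+1$ tables, and its normalizing constant is at most one. Hence

$$p(x_v|x_{V\setminus v})\ge\beta. \tag{2}$$

By averaging, (2) also holds for smaller conditioning sets.

The first lemma is a standard likelihood argument (compare Wong & Shen, 1995).

**Lemma 1** *With probability at least $1-1/(2N)$, the distribution $\hat p$ of every feasible network of maximum score satisfies $\|p-\hat p\|=O(\tau)$.*

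**Proof.** The generating network is feasible and has $O(n)$ parameters, so $L(\hat p)\ge L(p)-B$ with $B=O(n\log N)$.

Put two $\gamma$-positive networks in the same cell if they have the same DAG and their corresponding entries lie in the same interval of a grid of mesh $\gamma/(nN)$. There are $\exp(O(n\log N))$ cells. By (P1), log-likelihoods within a cell differ by at most one.

From each cell that contains a network at distance more than $\varepsilon$ from $p$, choose one such network $q$. Markov's inequality and (1) give

$$\Pr[L(q)\ge L(p)-B-1]\le e^{(B+1)/2}\Big(\sum_x\sqrt{p(x)q(x)}\Big)^N\le e^{(B+1-N\varepsilon^2)/2}.$$

A union bound finishes the proof when $\varepsilon$ is a large enough multiple of $\tau$. □

We do not constrain the number of children in the networks that we search over. It is bounded automatically.

**Lemma 2** *In a $\gamma$-positive network with distribution $q$ such that $\|p-q\|\le\beta/2$, every node has at most $\Delta$ children.*

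**Proof.** Let $b$ have children $u_1,\dots,u_m$, in topological order. For $a\in\{0,1\}$, define

$$Y_a=\frac1m\sum_{j=1}^m\Big(\mathbf 1\{X_{u_j}\ge1\}-\theta_{u_j}\big(\ge1\,\big|\,X_{P_{u_j}\setminus b},\,x_b=a\big)\Big).$$

Neither function involves $X_b$, and $Y_1\le Y_0-\gamma$ by (P2). Let $E$ be the event that either $X_b=0$ and $Y_0\ge\gamma/2$, or $X_b=1$ and $Y_0<\gamma/2$. By (2), $p(E)\ge\beta$.

Under $q$ conditioned on $X_b=a$, the summands of $Y_a$ are martingale differences, each confined to an interval of length one. In the second case of $E$ we have $Y_1<-\gamma/2$. The Azuma–Hoeffding inequality therefore gives $q(E)\le e^{-m\gamma^2/2}$. As $q(E)\ge\beta/2$, we get $m\le\Delta$. □

For a distribution $\mu$ and a positive function $w$, let $\mu^w$ be the distribution proportional to $w\mu$. The next lemma says that reweighting by an increasing function cannot be dominated by changing a few tables away from the source. The size of the discrepancy does not depend on the size of the graph.

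**Lemma 3** *Let $\mu_0,\mu_1$ be the distributions of two $\gamma$-positive networks on the same DAG, which has a single source. Suppose that their tables differ at no more than $\Delta$ nodes, none of which is the source. Let $w$ be a non-decreasing function with values in $(0,1]$, and suppose that for some node $y$, raising $x_y$ by one state always raises $w$ by at least $\gamma^2$. Then some non-decreasing $\varphi$ with values in $[0,1]$ satisfies*

$$E_{\mu_0^w}\varphi-E_{\mu_1}\varphi\ \ge\ \eta:=\Big(\frac{\gamma^3}{4(A+1)}\Big)^{2^{\Delta+1}},\qquad\text{where } A=2\Delta\gamma^{-\Delta-2}.$$

**Proof.** Suppose not. Number the nodes $1,\dots,m$ topologically, and call a node *special* if its two tables differ.

We can sample $X\sim\mu_0$ by giving each node an independent uniform random number and applying the quantile function of its table. By (P2), each variable is then a non-decreasing function of its parents. Hence

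$$w_j(x_1,\dots,x_j)=E_{\mu_0}[w\,|\,x_1,\dots,x_j]$$

is non-decreasing. Its variance $\sigma_j$ under $\mu_0$ is non-decreasing in $j$, because the $w_j$ form a martingale.

We have $E_{\mu_0^w}w_j-w_0=\sigma_j/E_{\mu_0}w\ge\sigma_j$. Our assumption, applied to $\varphi=w_j$, yields

$$\sigma_j\le\eta+\sum_{i\le j}E_{\mu_1}(w_i-w_{i-1}). \tag{3}$$

The terms of non-special nodes vanish. For a special node $i$ and a configuration $x$ of the earlier nodes, let $\delta_i(x)=w_i(x,r_i-1)-w_i(x,0)$. Since $|w_i-w_{i-1}|\le\delta_i$ and $\mu_1\le\gamma^{-\Delta}\mu_0$, the term of $i$ is at most $\gamma^{-\Delta}E_{\mu_0}\delta_i$.

We now bound $E_{\mu_0}\delta_i$. The node $i$ is not the source, so it has a parent $h<i$. Let $x\le x'$ be configurations of the first $i-1$ nodes with $x_h<x'_h$, and let $\theta_i$ be the table of $i$ in $\mu_0$. Monotonicity, summation by parts and (P2) give

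$$w_{i-1}(x')\ge\sum_a\theta_i(a|x')\,w_i(x,a)\ge w_{i-1}(x)+\gamma\delta_i(x),$$

$$w_{i-1}(x)\le\sum_a\theta_i(a|x)\,w_i(x',a)\le w_{i-1}(x')-\gamma\delta_i(x').$$

Obtain $X'$ from $X$ by redrawing only the random number of $h$. Both vectors have distribution $\mu_0$, and one of them is coordinatewise at most the other. Given $X$, we have $X'_h\ne X_h$ with probability at least $\gamma$. Therefore

$$\gamma^2E_{\mu_0}\delta_i\le E|w_{i-1}(X')-w_{i-1}(X)|\le2\sqrt{\sigma_{i-1}}. \tag{4}$$

Redrawing the random number of $y$ instead, and comparing $w(X')$ with $w(X)$, gives $\gamma^3\le2\sqrt{\sigma_m}$.

Let $i_1<\dots<i_\ell$ be the special nodes. Put $i_{\ell+1}=m+1$ and $s_j=\sigma_{i_j-1}$. From (3) and (4),

$$s_1\le\eta,\qquad s_{j+1}\le\eta+A\sqrt{s_j}.$$

Induction gives $s_j\le(A+1)^2\eta^{2^{1-j}}$. As $\ell\le\Delta$,

$$\gamma^6/4\le\sigma_m=s_{\ell+1}\le(A+1)^2\eta^{2^{-\Delta}}=\gamma^6/16,$$

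which is a contradiction. □

We apply this lemma to parts of networks. A *fragment* $F$ on a set $T\subseteq V$ gives each node of $T$ a parent set in $V$ and a $\gamma$-positive table, without creating a directed cycle. Let $K_F$ be the Markov kernel that keeps the coordinates outside $T$ and redraws those of $T$ from these tables, in topological order. Define

$$\mathrm{err}(F)=\|p-pK_F\|.$$

A fragment is *narrow* if no node of $V$ has more than $\Delta$ children in it. It is a *cone* if exactly one node of $T$, its *root*, has no parent in $T$. Every node of a cone is reachable from the root.

**Theorem 1** *Let $\varepsilon_0=\beta\gamma^2\eta/13$. Let $F$ be a narrow cone on $T$ whose root has parent set $P$, and let $F'$ be a fragment on $T'$ with $T'\cap P=\emptyset$. If $\mathrm{err}(F)\le\varepsilon_0$ and $\mathrm{err}(F')\le\varepsilon_0$, then every node of $T'$ that has an $F'$-parent in $T$ belongs to $T$.*

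**Proof.** Let $U=V\setminus T$, and suppose that some node of $T'\cap U$ has an $F'$-parent in $T$. Let $b$ be the last such node in a topological order of $F'$, and let $y\in T$ be such a parent. Note that $b\notin P$. Let $S$ consist of $b$ and its descendants in $F'$. By the choice of $b$, no other node of $S\cap U$ has an $F'$-parent in $T$.

Put $q=pK_F$ and $q'=pK_{F'}$. Given a configuration $z$ of $U\setminus b$, let $\mu_0$ and $\mu_1$ be the distributions of $X_T$ under $q$, conditioned on $z$ and on $X_b=0$ and $X_b=r_b-1$, respectively. Define $\nu_0,\nu_1$ in the same way from $q'$. Since $q$ and $p$ agree on $U$,

$$\sum_{x_U}p(x_U)\,\|q(\cdot|x_U)-q'(\cdot|x_U)\|\le2\|q-q'\|\le4\varepsilon_0.$$

By (2), we can therefore fix $z$ so that $\|\mu_0-\nu_0\|$ and $\|\mu_1-\nu_1\|$ are both at most $\varepsilon:=4\varepsilon_0/\beta$.

No arc of $F'$ leaves $S$, so

$$q'(x)=q'(x_{V\setminus S})\prod_{u\in S}\theta'_u(x_u|x_{P'_u}).$$

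Once $x_U$ is fixed, the factors of the nodes in $(S\cap U)\setminus b$ are constants. The factors of the nodes in $S\cap T$ form a conditional distribution of $x_{S\cap T}$ given $x_{T\setminus S}$. With $z$ fixed, define

$$w(x_T)=\gamma\,\frac{\theta'_b(r_b-1|x_{P'_b})}{\theta'_b(0|x_{P'_b})}.$$

This function depends only on $x_{T\setminus S}$. It is non-decreasing, takes values in $[\gamma^2,1]$, and rises by at least $\gamma^2$ when $x_y$ is raised.

The factorization shows that $\nu_0^w$ and $\nu_1$ have the same marginal on $T\setminus S$. They generate $S\cap T$ from the same monotone tables, with $b$ at its lowest and highest state, respectively. Hence $E_{\nu_0^w}\varphi\le E_{\nu_1}\varphi$ for every non-decreasing $\varphi$.

The range of $w$ gives $\|\mu_0^w-\nu_0^w\|\le2\varepsilon/\gamma^2$. So every non-decreasing $\varphi$ with values in $[0,1]$ satisfies

$$E_{\mu_0^w}\varphi-E_{\mu_1}\varphi\le3\varepsilon/\gamma^2<\eta.$$

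But $\mu_0$ and $\mu_1$ come from $\gamma$-positive networks on the graph that $F$ induces on $T$, which has a single source. Their tables differ only at the children of $b$ in $F$. There are at most $\Delta$ of these, and the root is not among them because $b\notin P$. This contradicts Lemma 3. □

## 4. Constrained exact algorithm

The algorithm keeps a library of cones with small error. We first explain how to recognize them from a near-linear number of records.

### 4.1. Testing a fragment

We compare each record with a copy that has been partly redrawn by the fragment. Discriminating within such pairs is the idea of conditional noise-contrastive estimation (Ceylan & Gutmann, 2018). The point here is that discriminators of norm about $\sqrt n$ suffice, although the true log-likelihood ratio may have norm of order $n$.

A *monomial* is a function $\prod_{u\in S}\mathbf 1\{x_u=a_u\}$ with all $a_u\ge1$. Every function $f$ of $x$ has a unique expansion in monomials. Let $|f|$ be the sum of the absolute values of its coefficients. Let $\mathcal B$ be the set of functions with $|f|\le\lceil\sqrt n\rceil$ whose monomials have at most $k+1$ variables.

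Given a narrow fragment $F$, round its tables to tables whose entries are multiples of $N^{-2}$, changing each entry by at most $N^{-2}$. Apply the rounded kernel to each record $x^i$ to obtain $\tilde x^i$. One array of $nN$ independent random numbers, drawn in advance, serves for all fragments. Define

$$\Phi(F)=\max_{f\in\mathcal B}\ \frac1N\sum_{i=1}^N\min\{1,\,f(x^i)-f(\tilde x^i)\}.$$

This is the value of a linear program of polynomial size.

**Lemma 4** *There is a constant $c_0>0$ such that, with probability at least $1-1/(2N)$, all narrow fragments satisfy*

$$c_0\,\mathrm{err}(F)^2-O(\tau)\le\Phi(F)\le2\,\mathrm{err}(F)+O(\tau).$$

**Proof.** Rounding changes the error by $O(n/N^2)$ and leaves all entries at least $\gamma/2$. There are $\exp(O(n\log N))$ rounded fragments. So it suffices to fix one of them, and to prove each inequality with an extra slack $\zeta\le1$ and failure probability $O(e^{-cN\zeta^2})$. We then take $\zeta$ to be a large multiple of $\tau$.

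Let the fixed fragment have node set $T$ and kernel $K$. Put $U=V\setminus T$, $q=pK$ and $\varepsilon=\|p-q\|$. The pairs $(x^i,\tilde x^i)$ are independent, with distribution $\pi(x,\tilde x)=p(x)K(x,\tilde x)$. Let $\pi^*(x,\tilde x)=\pi(\tilde x,x)$.

*Upper bound.* Replace $\min\{1,z\}$ by the larger function $\psi(z)=\max\{-1,\min\{1,z\}\}$, which is odd, bounded and 1-Lipschitz. The distribution $q(x)K(x,\tilde x)$ is symmetric and lies at distance $\varepsilon$ from $\pi$. Hence $E_\pi\psi(f(x)-f(\tilde x))\le2\varepsilon$ for every $f$.

There are $n^{O(1)}$ monomials with at most $k+1$ variables. By symmetrization, contraction and the maximal inequality for a finite class, the expected supremum over $\mathcal B$ of the empirical mean minus the true mean is $O(\sqrt n\sqrt{\log n/N})=O(\tau)$. The bounded differences inequality gives the required tail.

*Lower bound.* Expand $\log p(x)-\sum_{u\in T}\log\theta_u(x_u|x_{P_u})$ in monomials, and let $g$ be the sum of the terms that involve a node of $T$. All these terms have at most $k+1$ variables. On the support of $\pi$,

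$$Z:=g(x)-g(\tilde x)=\log\frac{\pi(x,\tilde x)}{\pi^*(x,\tilde x)}.$$

We first prove that

$$E_\pi e^{-Z/2}\le\exp(-c|g|^2/n). \tag{5}$$

Join two nodes if they share a family in the generating network or in the fragment. This undirected graph has degree at most a constant $B$. Let $\partial u$ be the set of neighbours of $u$. For $u\in T$, the conditionals $p(x_u|x_{V\setminus u})$ and $q(x_u|x_{V\setminus u})$ depend only on $x_u$ and $x_{\partial u}$, and are bounded below by a constant. Let $h_u$ be the largest total variation distance between them over all $x_{\partial u}$.

Changing $x_u$ changes $g$ by $O(h_u)$. The coefficient of a monomial involving $u$ is an alternating sum of at most $2^k$ such changes, and only $O(1)$ of these coefficients are non-zero. Thus $|g|=O(\sum_{u\in T}h_u)$, and so $\sum_{u\in T}h_u^2\ge c|g|^2/n$.

Greedy colouring splits $T$ into at most $B^2+1$ classes, each with pairwise distances at least three. After decreasing $c$, one class $I$ has $\sum_{u\in I}h_u^2\ge c|g|^2/n$. Under both $p$ and $q$, the coordinates in $I$ are independent given all the others. Put $\rho_u(x_{\partial u})=\sum_{x_u}\sqrt{p(x_u|x_{\partial u})\,q(x_u|x_{\partial u})}$. Summing first over $x_I$, and applying the Cauchy–Schwarz inequality to the sum over $x_{T\setminus I}$, we get

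$$E_\pi e^{-Z/2}=\sum_{x_U}p(x_U)\Big(\sum_{x_T}\sqrt{p(x_T|x_U)\,q(x_T|x_U)}\Big)^2\le E_p\prod_{u\in I}\rho_u^2 .$$

The sets $\partial u$, for $u\in I$, are disjoint. By (2), the configuration of $\partial u$ that attains $h_u$ has probability at least $\beta^B$ given all other coordinates. By (1), the last expectation is therefore at most $\prod_{u\in I}(1-\beta^Bh_u^2)$. This proves (5).

Now let $\lambda=\min\{1,\sqrt n/|g|\}$, so that $\lambda g\in\mathcal B$, and let $Y=\min\{1,\lambda Z\}$. Grouping each pair with its transpose gives

$$E_\pi Y=E_\pi\big[\big(\min\{1,\lambda Z\}-\lambda Ze^{-Z}\big)\mathbf 1\{Z>0\}\big]. \tag{6}$$

For $z>0$ we have

$$\min\{1,\lambda z\}-\lambda ze^{-z}\ge\lambda\big(\min\{1,z\}-ze^{-z}\big)\ge\tfrac\lambda2(1-e^{-z})^2 .$$

Moreover $E_\pi[(1-e^{-Z})\mathbf 1\{Z>0\}]=\|\pi-\pi^*\|\ge\varepsilon$, because the first marginals of $\pi$ and $\pi^*$ are $p$ and $q$. Jensen's inequality gives $E_\pi Y\ge\lambda\varepsilon^2/2$.

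This is enough unless $\lambda$ is below a small constant. In that case (5) gives

$$\Pr[Z<1/\lambda]\le\exp\big(1/(2\lambda)-c/\lambda^2\big)\le1/2 .$$

The integrand in (6) is non-negative, and is at least $1/2$ when $Z\ge1/\lambda$. So $E_\pi Y\ge1/4$. In both cases $E_\pi Y\ge c_0\varepsilon^2$.

Finally, $Y\le1$, and $\Pr[Y\le-z]\le e^{-z}$ for $z>0$ because $E_\pi e^{-Z}=1$. Bernstein's inequality gives the required tail for the empirical mean of $Y$, which is a lower bound on $\Phi$. □

We say that a fragment is *accepted* if it is narrow and $\Phi(F)\le c_0\varepsilon_0^2/2$.

### 4.2. Assembling the optimum

Number the cache entries $1,\dots,M$. Compare two sets of entries first by total score, and then by the sum of $2^j$ over their numbers $j$. This comparison is additive and has no ties, so the cache contains a unique best network $\hat{\mathcal G}$.

The library $\mathcal L$ is initially empty. The subroutine Assemble$(R)$, for $R\subseteq V$, repeats the following steps until $R$ is empty.

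- Among the cones of $\mathcal L$ whose node sets lie in $R$, keep those with the most nodes, and choose the best of them. Fail if there is none.
- Output the entry of its root, and remove the root from $R$.

The main procedure makes $n$ passes over the cache. In each pass it does the following for every entry $(v,P)$.

1. Take the cones of $\mathcal L$ whose root has $v$ as a parent and whose node set is disjoint from $P$. Let $R$ be the union of their node sets.
2. Run Assemble$(R)$ and, unless it fails, add the entry $(v,P)$ to its output.
3. If the result is an accepted cone with root $v$, insert it into $\mathcal L$.

After the last pass, the procedure returns Assemble$(V)$.

**Theorem 2** *For every $\gamma$ and $d$ there is a constant $C$ with the following property. Suppose that $N\ge Cn\log n$ records are drawn independently from a feasible network with at most $d$ children per node. Then the algorithm runs in time polynomial in $n$ and $N$ and, with probability at least $1-1/N$, returns a network of maximum MDL (or AIC) score among all feasible networks. On this event, its distribution is within $O(\sqrt{n\log N/N})$ of the generating one in total variation.*

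**Proof.** The library never holds more than $nM$ cones, and at most $nM$ linear programs are solved. So the time is polynomial.

Assume the conclusions of Lemmas 1 and 4. Let $D_v$ consist of $v$ and its descendants in $\hat{\mathcal G}$, and let $\hat F_v$ be the restriction of $\hat{\mathcal G}$ to $D_v$. This is a cone, and it is narrow by Lemma 2. Its kernel preserves the distribution $\hat p$ of $\hat{\mathcal G}$, so $\mathrm{err}(\hat F_v)\le2\|p-\hat p\|=O(\tau)$.

For large $C$, Lemma 4 now shows that every $\hat F_v$ is accepted, and that every accepted cone has error at most $\varepsilon_0$. Thus Theorem 1 applies with $F=\hat F_v$ and any $F'\in\mathcal L$ whose node set avoids the parents of $v$ in $\hat{\mathcal G}$.

*Claim 1. If no arc of $\hat{\mathcal G}$ leaves $R$, and $\hat F_u\in\mathcal L$ for all $u\in R$, then* Assemble$(R)$ *outputs the entries of $\hat{\mathcal G}$ on $R$.*

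Let $F'$, on $T'\subseteq R$, be the first cone chosen. Its root lies in $D_s$ for some $s\in R$ that has no $\hat{\mathcal G}$-parent in $R$. The parents of $s$ avoid $T'$. Applying Theorem 1 along paths from the root of $F'$, we obtain $T'\subseteq D_s$. Since $\hat F_s$ was also a candidate and $T'$ has maximum size, $T'=D_s$.

Replacing $\hat F_s$ by $F'$ in $\hat{\mathcal G}$ gives a feasible network, because $F'$ is acyclic and no arc leaves $D_s$. So $F'$ is not better than $\hat F_s$, and hence $F'=\hat F_s$. The subroutine outputs the correct entry for $s$. The set $R\setminus s$ again satisfies the hypothesis, and the claim follows by induction.

*Claim 2. If $\hat F_u\in\mathcal L$ for all $u\in D_v\setminus v$, then processing the entry $(v,P)$ of $\hat{\mathcal G}$ inserts $\hat F_v$.*

For each child $u$ of $v$, the cone $\hat F_u$ is used in step 1. So $R\supseteq D_v\setminus v$. Conversely, let a cone on $T'$ be used in step 1. Then $T'$ avoids $P$, and its root has the parent $v\in D_v$. Theorem 1 puts the root in $D_v$, and then all of $T'$. Also $v\notin T'$, since a root has no parent inside its cone. Thus $R=D_v\setminus v$. By Claim 1, step 2 builds $\hat F_v$, which is accepted.

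By Claim 2 and induction, after pass $j$ the library contains every $\hat F_v$ with $|D_v|\le j$. Claim 1 with $R=V$ shows that the output is $\hat{\mathcal G}$. The bound on total variation is Lemma 1. □

The proof does not assume that $\hat{\mathcal G}$ is the generating graph, that it represents $p$ exactly, or that its score is separated from the second best. Entries dominated by a permitted subset of their parents may be pruned beforehand, as in (de Campos et al., 2009).

## 5. Hardness

In this section all variables are binary and the score is MDL. An algorithm *solves* a class of instances if, given the constraints and the sampled records, it runs in polynomial time and returns a feasible network of maximum score with probability at least $2/3$.

Maximum independent set is APX-hard in graphs of maximum degree three (Alimonti & Kann, 2000). Such a graph $H$ with $m$ vertices has independence number $\mathrm{ind}(H)\ge m/4$. So, for some $\varepsilon_1>0$, it is NP-hard to estimate $\mathrm{ind}(H)$ within $\varepsilon_1m$. Subdividing every edge twice adds the number of edges to $\mathrm{ind}(H)$ and multiplies $m$ by at most four. We may therefore assume that $H$ has no triangles.

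For a DAG $\mathcal G$ and a positive generating distribution $p$, define

$$\Lambda(\mathcal G)=\sum_{i=1}^N\log\frac{\prod_vp(x^i_v|x^i_{P_v})}{p(x^i)}.$$

**Lemma 5** *Suppose that every node has $O(1)$ permitted parent sets, each of size $O(1)$, and that the true conditional $p(x_v|x_P)$ satisfies the parameter constraints for each of them. Then the best score of each permitted DAG is*

$$L(p)+\Lambda(\mathcal G)-W\,t(\mathcal G)+\xi(\mathcal G),$$

*where $0\le\xi(\mathcal G)\le\Xi$ for a single random variable $\Xi$ with $E\,\Xi=O(n)$.*

**Proof.** For one family, the constrained maximum of the log-likelihood is at least its value at the true conditional. The excess is at most the unconstrained excess, which is at most $N$ times the Kullback–Leibler divergence of the empirical distribution of the family from the true one. This is bounded by Pearson's $\chi^2$ statistic, whose expectation is the number of cells minus one. Let $\Xi$ be the sum of these statistics over all permitted families. □

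### 5.1. Too few records

When $N$ is much smaller than $n$, the penalties saved along a long chain can pay for a badly fitted family. We use this to force a combinatorial choice.

**Theorem 3** *There is an absolute constant $\gamma>0$ such that, for every fixed rational $0<\alpha<1$, no algorithm solves the MDL instances of Theorem 2 with $d=3$ from $N=\lceil n^\alpha\rceil$ records, unless* NP ⊆ BPP.

**Proof.** Let $H$ be as above. Put $n=\lceil m^{2/(1-\alpha)}\rceil$ and $J=\lceil N/\log N\rceil$.

*The distribution.* Attach pendant dummy vertices so that each original vertex has exactly three neighbours. Put a fair coin on every edge, and give each dummy two more private coins. Every vertex $i$ has a variable $z_0^i$, which equals one with probability $0.35+0.1j$ when $j$ of its three coins equal one.

For each original vertex, continue from this variable with a Markov chain $z_0,u_1,z_1,\dots,u_J,z_J$ in which consecutive variables agree with probability $0.8$. We omit the superscript $i$ within a chain. This uses $O(mJ)=o(n)$ variables. The rest are isolated coins with no permitted parents. They add the same amount to every score, so we ignore them.

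*The lists.* Coins have no parents, and a dummy variable has its coins as parents. The other choices are as follows.

- The variable $z_0$ takes its coins (*forward*), or $\{u_1\}$ (*plain*), or $u_1$ together with the variables $z_0$ of its three neighbours (*rich*).
- For $j\ge1$, the variable $z_j$ takes $\{z_{j-1}\}$ (*forward*), or else $\{u_{j+1}\}$ if $j<J$ and $\emptyset$ if $j=J$.
- The variable $u_j$ takes $\{z_{j-1},z_j\}$ or $\{z_j\}$.

Choosing forward everywhere, with two parents for each $u_j$, represents $p$ with at most three children per node.

All permitted true conditionals have positive entries and are strictly increasing in each parent. This is immediate except for the rich choice. As there are no triangles, the three neighbours have disjoint sets of coins. If $j$ of their variables equal one, then $z_0$ equals one with probability $0.485+0.01j$. Observing $u_1$ multiplies the odds by $4$ or $1/4$. Only finitely many different tables occur, so they are all $\gamma$-positive for an absolute $\gamma$.

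*The scores.* Let $I_0$ be the mutual information between $z_0$ and its coins, and let $I_1=I(z_{j-1};z_j)$. The $\chi^2$ bound gives $I_0\le0.03$, and Pinsker's inequality gives $I_1\ge2(0.18)^2>0.06$. Let $I_2=I(u_j;z_{j-1}|z_j)>0$. Let $I_3>0$ be the mutual information between $z_0$ and the variables of its three neighbours, given $u_1$. None of these numbers depends on the vertex.

If $z_{j-1}$ is not forward, then the DAG contains $z_j\to u_j\to z_{j-1}$. So $z_j$ is not forward either, and $u_j$ has one parent. Hence the forward variables of a chain are $z_0,\dots,z_{\ell-1}$ for some $0\le\ell\le J+1$. By the Markov property, the contribution of the chain to the ratio in $\Lambda$ reduces to the following factors.

| Case | Factor | Mean of its logarithm |
|---|---|---|
| $\ell=0$ | $p(z_0)/p(z_0\mid\text{coins})$ | $-I_0$ |
| $\ell=0$ and $z_0$ is rich, in addition | $p(z_0\mid u_1,\text{neighbours})/p(z_0\mid u_1)$ | $I_3$ |
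| $1\le\ell\le J$ | $p(z_\ell)/p(z_\ell\mid z_{\ell-1})$ | $-I_1$ |
| each $u_j$ with $j\le\ell$ and one parent | $p(u_j\mid z_j)/p(u_j\mid z_{j-1},z_j)$ | $-I_2$ |

There are $O(n)$ possible factors, and their logarithms are bounded. By Hoeffding's inequality, with probability $1-o(1)$ each of their sums over the records is within $N^{2/3}$ of its expectation.

Compare the contribution of a chain to $\Lambda-Wt$ with that of a plain chain, which has the fewest parameters at every node. For large $N$, each $u_j$ with $j\le\ell$ costs at least $\log N$, either through two extra parameters or through the last row of the table. The difference is therefore:

- at most $(I_0-I_1)N+o(N)<0$ if $1\le\ell\le J$;
- at most $I_0N-J\log N+o(N)<0$ if $\ell=J+1$;
- equal to $I_3N+o(N)$ for a rich chain.

Two adjacent rich vertices would form a cycle. Conversely, making any independent set rich and the other original vertices plain gives a DAG. In Lemma 5, applied without the isolated coins, $E\,\Xi=O(mJ)=O(mN/\log N)$. So $\Xi=o(mN)$ with probability $1-o(1)$.

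It follows that the rich vertices of an optimal network form an independent set of size $\mathrm{ind}(H)-o(m)$. The records can be sampled in time polynomial in $m$, so an algorithm for these instances would give NP ⊆ BPP. □

### 5.2. Weaker constraints

The next reduction adapts an idea of Chickering et al. (2004): a component with two orientations of different costs.

**Theorem 4** *Let $\gamma=1/60$ and $d=4$, and change the parameter constraints in either of the following ways:*

*(a) keep (P1), but require in (P2) only an increase of at least zero;*

*(b) keep both margins, but let the expert give each permitted arc a positive or a negative sign.*

*Then, for every fixed rational $\alpha>0$, no algorithm solves the MDL problem from $N=\lceil n^\alpha\rceil$ records drawn from a feasible network with at most $d$ children per node, unless* NP ⊆ BPP.

**Proof.** Each vertex of $H$ has variables $h,a,b$ and one or two private fair coins, which have no parents. The only permitted parent set of $h$ consists of the variables $b$ of the neighbouring vertices. If $j$ of these equal one, then $h=1$ with probability $0.2+0.2j$. The pair $(a,b)$ is drawn from a kernel that depends on $h$ and the coins.

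In case (a) there is one coin $y$. If $y=0$, then $a$ and $b$ are independent, with means $0.1+0.1h$ and $0.1$. If $y=1$, they are uniform bits that agree with probability $0.6$. This kernel factors in two ways:

- *forward*, with $P_a=\{h,y\}$ and $P_b=\{a,y\}$, using 8 parameters;
- *backward*, with $P_b=\{y\}$ and $P_a=\{b,h,y\}$, using 10 parameters.

All four tables are non-decreasing and have entries at least $0.1$.

In case (b) there are two coins $y,y'$. The means of $a$ and $b$ are $A=0.4+0.2h$ and $B=0.4+0.1(y+y')$, and their covariance is $0.05$. The two factorizations are:

- *forward*, with $P_a=\{h\}$ and $P_b=\{a,h,y,y'\}$, using 18 parameters;
- *backward*, with $P_b=\{y,y'\}$ and $P_a=\{b,h,y,y'\}$, using 20 parameters.

The conditional mean of $b$ is $B+0.05/A$ when $a=1$ and $B-0.05/(1-A)$ when $a=0$. The formulas for $a$ are symmetric. So the arcs $h\to b$, $y\to a$ and $y'\to a$ are negative, the others are positive, and all margins are at least $1/60$.

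In both cases, permit only the listed parent sets. Making all vertices backward gives a feasible network with at most four children per node, and this defines $p$.

A forward vertex has a path from $h$ to $b$, so two adjacent forward vertices create a cycle. Any independent set can be made forward with the other vertices backward. A topological order lists the coins, then the variables $b$ of the backward vertices, then the variables of the forward vertices, and then the rest. All these networks represent $p$. Thus the listed tables are true conditionals, and Lemma 5 applies.

Forward and backward vertices contribute zero to $\Lambda$, and a forward vertex saves $\log N$ in penalty. The only other acyclic choice has no arc between $a$ and $b$. It saves $O(\log N)$ in penalty. However, $a$ and $b$ are dependent given $h$ and the coins, so by Hoeffding's inequality it loses $\Omega(N)$ in $\Lambda$, at all vertices simultaneously, with probability $1-o(1)$.

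Since $E\,\Xi=O(m)$, we have $\Xi=o(m\log N)$ with probability $1-o(1)$. The forward vertices of an optimal network then form an independent set of size $\mathrm{ind}(H)-o(m)$. □

## 6. Conclusions

Correct qualitative knowledge can change the complexity of exact structure learning. Suppose that table entries and positive influences have a fixed margin, that lists of permitted parent sets are allowed, and that the data come from a feasible network of bounded degree. Then the MDL optimum is computable in polynomial time, with high probability, from $Cn\log n$ records. Unless NP ⊆ BPP, this is impossible from $n^\alpha$ records for any fixed $0<\alpha<1$. The algorithm rests on the rigidity of descendant sets, which holds even when the dependence on distant descendants is too weak to be observed.

The result concerns complexity, and we make no claim of practical speed. Our constant $C$ is doubly exponential in $\Delta$, and the degree of the polynomial depends on the size of the parent sets. We do not know whether polynomially many records suffice without the bound on the number of children, or whether Theorem 3 holds for AIC or without structural constraints.
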